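\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ch}{\mathrm{ch}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Near-Optimal Stability with Fairness up to $k$ Entities \\ in Multistage Online Maxmin Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the allocation of $m$ indivisible entities to $n$ players over time. The additive values of the entities and the lists of players who may receive them change arbitrarily, the next $w \geq 1$ steps are visible, and a stability reward is paid whenever an entity stays with its player. The usual objective is the sum of these rewards and of the minimum value of a player at each step. Earlier algorithms pursue only one of the two terms at any time, and their guarantees are below $0.382$ for every $w$. We show that both can be obtained if the players forgo a few entities. Given fractionally feasible target values and $k \geq 2$, our randomized polynomial-time algorithm meets every player's target up to $k$ entities at every step. Against an oblivious adversary, it collects in expectation a fraction $\frac{w}{w+1}(1-O(1/k^2))$ of the largest stability reward compatible with the targets. If no entity is worth more than a known fraction $\delta$ of the maxmin value of its step, we get a competitive ratio of $\frac{w}{w+1}-O(\delta^{2/3})$ for the usual objective. Unless $\mathrm{NP}=\mathrm{RP}$, these losses are optimal up to constant factors: the best randomized polynomial-time ratios are $1-\Theta(1/w+1/k^2)$ and $1-\Theta(1/w+\delta^{2/3})$. Some such relaxation is needed. Under the randomized Almost-Exponential Time Hypothesis, the best ratio attainable in randomized polynomial time on every class of instances with a static $\rho$-approximation is exactly $\frac{\rho w}{w+\rho(w+1)}$.
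\end{abstract}

\section{Introduction}

Jobs, shifts and equipment are often divided among the same parties day after day. We model this by a set $E$ of $m$ indivisible \emph{entities} and a set $P$ of $n$ \emph{players} with additive values. Each day's division should be fair, and it should resemble the previous one because handing an entity over is costly. We ask how far an efficient online algorithm can meet both demands together.

For a single day, maximizing the least value of a player is the \emph{maxmin allocation}, or \emph{Santa Claus}, problem. For every fixed $\eps>0$, an $\Omega(m^{-\eps})$-approximation can be found in polynomial time~\cite{CCK09}. A constant ratio is impossible under the Almost-Exponential Time Hypothesis (Almost-ETH)~\cite{APV26}. The difficulty lies in the large entities. Building on Lenstra, Shmoys and Tardos~\cite{LST90}, Bez\'akov\'a and Dani~\cite{BD05} showed that any fractional allocation can be rounded so that each player loses at most the value of one entity.

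Bampis, Escoffier and Mladenovic~\cite{BEM18} placed the problem in the multistage framework of~\cite{GTW14}. At each step $t = 1,\ldots,\tau$, entity $e$ may go to a player in a restriction list $L_t(e)$. It is worth $v_t(e,p) \geq 0$ to player $p$, with $v_t(e,p)=0$ if $p \notin L_t(e)$. An algorithm with $w$-lookahead sees steps $t,\ldots,t+w$ before it commits to the allocation for step $t$. It earns the least value of a player at each step, and a stability reward $\Delta$ each time an entity stays with its player. From a static $\rho$-approximation, they obtained the ratio $\frac{\rho}{\rho+1}$ when the lists are unrestricted, and about $\frac{\rho}{4\rho+2}$ for arbitrary lists with 1-lookahead. Cheng~\cite{C21} improved the latter to $(1-c)\rho$ for every $w \geq 1$, where $c>0$ solves $wc^2=\rho(w+1)(1-c)$. This is below $0.382$ even if $\rho=1$ and $w$ is large. His algorithm switches between a fair allocation and a stable one, and his paper ends by noting that the value of the stable allocation and the stability of the fair one are left unused. Related work treats online subset maximization without a bound on the running time~\cite{BEST19}, offline multistage knapsack~\cite{BET19}, and multistage matchings that must be perfect at every stage~\cite{CTW20}. Recourse bounds for load balancing~\cite{KLS23} and vector balancing~\cite{GGKKS22} charge the moves to individual insertions or deletions, whereas here all values may change at every step.

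As an example, suppose that client accounts are divided among sales agents every month, and each agent is promised a certain expected commission. Switching between fair and stable allocations may leave an agent with nothing in some months. One would rather keep every promise in every month, give or take a few accounts, and disturb few clients. We formalize this with a \emph{target} $T_t(p)$ for each player and step. It is met \emph{up to $k$ entities} if the player would reach it after receiving at most $k$ more entities.

In this paper, we determine the tradeoff between fairness, stability and lookahead, up to constant factors in the loss. Our main tool is a multistage counterpart of the rounding in~\cite{BD05,LST90}. A sequence of fractional allocations of any length can be rounded in polynomial time so that every player always keeps her value up to $k \geq 2$ entities, while an expected fraction of only $O(1/k^2)$ of the stability reward is lost (Lemma~\ref{lem:round}). The bound does not depend on $n$, $m$, $\tau$ or the values. For fractionally feasible targets, this gives a randomized online algorithm that meets them up to $k$ entities and is $\frac{w}{w+1}(1-O(1/k^2))$-competitive for stability (Theorem~\ref{thm:target}). If every entity is worth at most a known fraction $\delta$ of the maxmin value of its step, it gives the ratio $\frac{w}{w+1}-O(\delta^{2/3})$ for the objective of~\cite{BEM18,C21} (Theorem~\ref{thm:small}). A deterministic variant achieves $1-O(1/w+\delta^{1/2})$ (Theorem~\ref{thm:det}).

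No online algorithm beats $\frac{w}{w+1}$. We prove that the losses $1/k^2$ and $\delta^{2/3}$ are also unavoidable in polynomial time, even offline, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). Thus indivisibility costs $\Theta(\delta^{2/3})$ in the multistage problem, although it costs at most $\delta$ in the static one. For large entities, the answer to the question raised in~\cite{C21} is negative under randomized Almost-ETH. On some class with a static $\rho$-approximation, no polynomial-time algorithm beats the ratio $\frac{\rho w}{w+\rho(w+1)}$ obtained by choosing between fairness and stability at random (Theorem~\ref{thm:large}).

\section{Notation}

We follow~\cite{C21} in writing $I_t$ for the input at time $t$ and $X_{a:b}$ for a sequence $X_a,\ldots,X_b$. Inputs after time $\tau$ have empty lists, zero values and zero targets. A \emph{fractional allocation} $x_t$ consists of numbers $x_t(e,p) \geq 0$ that vanish for $p \notin L_t(e)$ and satisfy $\sum_p x_t(e,p) \leq 1$. An \emph{allocation} $A_t$ is an integral one, and we also view it as a set of pairs $(e,p)$. Define
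\begin{align*}
\val(x_t,p) &= \sum_{e} v_t(e,p)\,x_t(e,p), \qquad \nu(x_{a:b}) = \sum_{t=a}^b \min_{p} \val(x_t,p), \\
\lambda(x_{a:b}) &= \Delta \sum_{t=a}^{b-1} \sum_{e,p} \min\{x_t(e,p),\,x_{t+1}(e,p)\}.
\end{align*}
Let $\opt$ be the maximum of $\nu(A_{1:\tau})+\lambda(A_{1:\tau})$ over allocations. Let $M_t=\max_{e,p} v_t(e,p)$, and let $\nu_t^*$ be the optimal maxmin value of $I_t$. For $\delta \in (0,1]$, the input is \emph{$\delta$-small} if $M_t \leq \delta\nu_t^*$ for all $t$. In that case $\sum_t M_t \leq \delta\cdot\opt$.

We say that $A_t$ \emph{gives $p$ the value $T$ up to $k$ entities} if the bundle of $p$ is worth at least $T$ to her after at most $k$ entities are added to it. This implies $\val(A_t,p) \geq T-kM_t$. We call $A_{a:b}$ a \emph{$k$-rounding} of $x_{a:b}$ if every $A_t$ gives every $p$ the value $\val(x_t,p)$ up to $k$ entities. Targets $T_t(\cdot)$, when present, are part of $I_t$. A fractional allocation \emph{meets} them if $\val(x_t,p) \geq T_t(p)$ for all $p$, and they are \emph{fractionally feasible} if some $x_t$ meets them.

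A \emph{trajectory} over $[a,b]$ is a sequence $\pi=(\pi_a,\ldots,\pi_b)$ in $P \cup \{\bot\}$, where $\bot$ means unassigned. Its \emph{reward} is $\Delta$ times the number of $t$ with $\pi_t=\pi_{t+1} \neq \bot$. Given $x_{a:b}$ and $e$, put the unassigned mass on $\bot$ and couple each $x_t(e,\cdot)$ maximally with $x_{t+1}(e,\cdot)$. This is a unit flow in a layered graph. Decomposing it into paths gives a distribution $\mu_e$ on at most $S=(b-a+1)(n+1)^2$ trajectories such that
\begin{equation}
\begin{split}
\Pr[\pi_t=p] &= x_t(e,p), \\
\Pr[\pi_t=\pi_{t+1}=p] &= \min\{x_t(e,p),x_{t+1}(e,p)\}.
\end{split}
\label{eq:traj}
\end{equation}

All input numbers are rational. Randomized algorithms may make choices with rational probabilities. They are measured in expectation against an oblivious adversary.

\section{Multistage online maxmin allocation}

\subsection{Overview and periods}

We cut time into \emph{periods} of $w+1$ steps at a random offset, a device familiar from fixed-horizon control~\cite{LLWA12}. A period is entirely visible at its start. We then solve a linear program for it, which optimizes fairness and stability together, and round the solution.

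The work lies in the rounding. Rounding each step separately can destroy the stability. Choosing one whole trajectory per entity keeps the stability, but the error grows with the length of the period. We instead represent each entity by a list of trajectories and halve the list repeatedly, in the manner of~\cite{LSV86}. Two paired trajectories are spliced into one by choosing a sign at every step. The signs must balance the players' values at every step, and they must seldom change.

\subsection{Stable signs}

We first show how to move all variables at once while keeping all linear forms bounded. Fisher information was used for vector balancing by Smirnov and Vershynin~\cite{SV26}, whose density also appears in the proof of the Koml\'os conjecture~\cite{GFL26a}. Akbas and Sra~\cite{AS26a} bound the Fisher information of a barrier density. We use a bound of this kind to get variance in every coordinate.

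\begin{lemma}
\label{lem:sample}
Let $U$ be a matrix with $N$ columns, each of Euclidean norm at most $1$. One can sample in polynomial time a vector $X \in (-1,1)^N$ such that $\|UX\|_\infty \leq 1$, the vectors $X$ and $-X$ have the same distribution, and $\Ex X_j^2 \geq 1/40$ for every $j$.
\end{lemma}
\begin{proof}
Let $a_1,a_2,\ldots$ be the nonzero rows of $U$ together with the $N$ coordinate vectors, so $\sum_i a_{ij}^2 \leq 2$ for every $j$. Let $\phi(s)=\max\{1-s^2,0\}^3$. Let $Y$ have density $f(y)$ proportional to $\prod_i \phi(\langle a_i,y\rangle)$. This density is even, log-concave and twice continuously differentiable. It is positive exactly on $\Omega=\{y : |\langle a_i,y\rangle|<1 \text{ for all } i\}$.

On $(-1,1)$, let $\chi(s)=-(\log\phi)''(s)=6(1+s^2)/(1-s^2)^2$, which increases with $|s|$. The density of $\langle a_i,Y\rangle$ is proportional to $\phi(s)g(s)$, where $g(s)$ is the integral of the other factors over the section $\langle a_i,y\rangle=s$ of the cube $[-1,1]^N$. The function $g$ is even, and it is log-concave by Pr\'ekopa's theorem, so it is nonincreasing in $|s|$. Chebyshev's integral inequality gives
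\[
\Ex\,\chi(\langle a_i,Y\rangle) \leq \frac{\int_{-1}^1 \chi\phi}{\int_{-1}^1 \phi} = \frac{48/5}{32/35} = \frac{21}{2}.
\]
In $\Omega$ we have $\partial_j^2 f = f\cdot\bigl((\partial_j\log f)^2-\sum_i a_{ij}^2\,\chi(\langle a_i,y\rangle)\bigr)$. Since $\int \partial_j^2 f=0$, it follows that $\Ex(\partial_j\log f(Y))^2 \leq 21$. Integration by parts gives $\Ex[Y_j\,\partial_j\log f(Y)]=-1$. By the Cauchy--Schwarz inequality, $\Ex Y_j^2 \geq 1/21$.

The density is largest at $0$ and vanishes outside the ball of radius $\sqrt{N}$. Also, $f(y) \geq (1-6N\|y\|_2^2)f(0)$. So it can be sampled within total variation distance $1/100$ in polynomial time~\cite{AK91,LV07}. Replace a sample outside $\Omega$ by $0$. Shrink it slightly so that it can be truncated to a point of $\Omega$ with $O(\log (2N))$ bits per coordinate, and multiply it by a uniform random sign. As $1/21-1/100>1/40$, the result has the required properties.
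\end{proof}

Let $h_{q,t}$ be vectors with $\|h_{q,t}\|_1 \leq 1$, indexed by $q \in [1,N]$ and $t \in [a,b]$. StableSigns, shown in Algorithm~\ref{alg:signs}, maintains numbers $y_{q,t} \in (-1,1)$ and a collection of disjoint \emph{blocks}. A block $B=(q,J)$ is an index $q$ and an interval $J$ on which $y_{q,\cdot}$ is constant. Its \emph{gap} is $\theta_B=1-|y_{q,t}|$ for $t \in J$. A block with a small gap takes small steps, so it can afford to stay long. When a block is discarded, its numbers stay fixed until line~\ref{line:bf}.

\begin{algorithm}[t]
\caption{StableSigns$(h,K)$}
\label{alg:signs}
\begin{algorithmic}[1]
\STATE set every $y_{q,t}$ to $0$ and create a block $(q,[a,b])$ for every $q$
\FOR{$r=1$ to $R=\lceil 640\ln K\rceil$}
\STATE $\beta \leftarrow K/r^2$
\STATE discard every block $B$ with $\theta_B>\beta$
\STATE cut every other block $B$ along a uniformly shifted grid of spacing $\lfloor \beta^2/\theta_B^2\rfloor$
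\STATE form $U$ with one column per block $B=(q,J)$ and one group of rows per step; the column holds $\theta_B h_{q,t}/\beta$ in group $t \in J$ and zeros elsewhere
\STATE sample $X$ by Lemma~\ref{lem:sample}
\STATE $y_{q,t} \leftarrow y_{q,t}+\theta_B X_B$ for every block $B=(q,J)$ and $t \in J$
\ENDFOR
\STATE for each $t$ separately, round $y_{\cdot,t}$ to signs $\sigma_{\cdot,t}$ and return them \label{line:bf}
\end{algorithmic}
\end{algorithm}

Line~\ref{line:bf} is an unbiased form of Beck--Fiala rounding~\cite{BF81}. Call a coordinate $i$ \emph{heavy} if $\sum_{q : |y_{q,t}|<1} |h_{q,t}(i)|>1$. While fractional variables remain, they outnumber the heavy coordinates. So some nonzero direction in these variables preserves all heavy coordinates of $\sum_q y_{q,t}h_{q,t}$. Move forwards or backwards along it until another variable reaches $\pm1$, with probabilities that preserve the mean, and repeat. A coordinate changes by at most $2$ after it ceases to be heavy.

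\begin{lemma}
\label{lem:signs}
There is an absolute constant $C_0$ such that for every integer $K \geq 1$, StableSigns runs in polynomial time and has the following properties.
\begin{enumerate}[{\em (i)}]
\item Always, $\|\sum_q \sigma_{q,t}h_{q,t}\|_\infty \leq 4K$ for every $t$.
\item For all $q$ and $t<b$, each of the events $\sigma_{q,t}=\sigma_{q,t+1}=1$ and $\sigma_{q,t}=\sigma_{q,t+1}=-1$ has probability at least $\frac12(1-C_0/K^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After the cuts, a column of $U$ has squared norm at most $|J|\theta_B^2/\beta^2 \leq 1$, so Lemma~\ref{lem:sample} applies. Round $r$ changes each coordinate of $\sum_q y_{q,t}h_{q,t}$ by at most $K/r^2$. The total change is at most $2K+2 \leq 4K$, which proves (i).

Fix $q$ and $t$. Let $G_r$ be the event that $(q,t)$ and $(q,t+1)$ lie in a common block after $r-1$ rounds. Let $\theta_r$ be the gap of this block, or $0$ if $G_r$ fails. On $G_{r+1}$ we have $\theta_{r+1} \leq \theta_r(1 \pm X_B)$, where $B$ is the common block and the sign is determined before $X$ is drawn. Since $X_B$ is symmetric and $\frac12(\sqrt{1+s}+\sqrt{1-s}) \leq 1-s^2/8$, induction gives
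\[
\Ex\sqrt{\theta_r} \leq \eta^{r-1}, \qquad \text{where } \eta=1-1/320.
\]
Given $G_r$ and $\theta_r$, round $r$ discards the block or cuts it between $t$ and $t+1$ with probability at most $2\theta_r^2/\beta^2$. As $\theta_r^2 \leq \sqrt{\theta_r}$, the event $G_{R+1}$ fails with probability at most $2K^{-2}\sum_{r \geq 1} r^4\eta^{r-1}=O(1/K^2)$.

On $G_{R+1}$, the two numbers are equal before line~\ref{line:bf}, and each is rounded away from their nearest sign with probability $\theta_{R+1}/2$. We have $\Ex\,\theta_{R+1} \leq \eta^R \leq 1/K^2$. Hence $\Pr[\sigma_{q,t} \neq \sigma_{q,t+1}] \leq C_0/K^2$ for a suitable $C_0$. Every update preserves the mean, so $\Ex[\sigma_{q,t}+\sigma_{q,t+1}]=0$. The two events in (ii) are therefore equally likely.
\end{proof}

Signs of this quality can also be obtained by running the recent algorithms for the Koml\'os problem~\cite{AS26b,GFL26b} on windows of length $\Theta(K^2)$. Those algorithms are analyzed by counting unit-cost arithmetic operations. The proof above does not depend on them, and it works in the bit model, where our lower bounds hold.

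\subsection{Rounded allocations}

Over a short interval, we can round without losing any stability. The proof is an iterated relaxation in the style of~\cite{BF81,KLRTVV87}.

\begin{lemma}
\label{lem:lossless}
If $[a,b]$ has $d$ steps, a $2d$-rounding $A_{a:b}$ of $x_{a:b}$ with $\lambda(A_{a:b}) \geq \lambda(x_{a:b})$ can be found in deterministic polynomial time.
\end{lemma}
\begin{proof}
Take a variable $y_{e,\pi} \geq 0$ for every $\pi$ in the support of $\mu_e$. Maximize the total reward subject to $\sum_\pi y_{e,\pi}=1$ for every $e$ and to the value constraints $\sum_{e,\pi : \pi_t=p} v_t(e,p)y_{e,\pi} \geq \val(x_t,p)$. By~\eqref{eq:traj}, the optimum is at least $\lambda(x_{a:b})$.

Find an optimal vertex and permanently fix the variables equal to $0$ or $1$. Suppose that $F>0$ variables remain. They belong to at most $F/2$ entities and are determined by the tight constraints, so at least $F/2$ value constraints are present. Each variable occurs in at most $d$ of these. Hence some value constraint contains at most $2d$ remaining variables. Its player reaches her value with the entities already fixed and the at most $2d$ entities of these variables. Drop this constraint and repeat. The optimum never decreases.
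\end{proof}

The next lemma removes the dependence on the length of the interval.

\begin{lemma}
\label{lem:round}
There is an absolute constant $C$ such that, given any $x_{a:b}$ and any integer $k \geq 2$, one can sample in polynomial time a $k$-rounding $A_{a:b}$ that satisfies, for all $e$, $p$ and $t<b$,
\[
\Pr[(e,p) \in A_t \cap A_{t+1}] \geq (1-C/k^2)\min\{x_t(e,p),x_{t+1}(e,p)\}.
\]
In particular, $\Ex\,\lambda(A_{a:b}) \geq (1-C/k^2)\lambda(x_{a:b})$.
\end{lemma}
\begin{proof}
If $k<34$, apply Lemma~\ref{lem:lossless} to each step separately; the inequality is trivial for $C \geq 34^2$. Otherwise, let $K=\lfloor k/34\rfloor$.

We first reduce fairness to a bound on vector sums, treating the most valuable entities separately as in~\cite{MS22}. For each $t$ and $p$, sort $E$ by decreasing $v_t(\cdot,p)$. Let $H$ be the shortest prefix with $\sum_{e \in H}(1-x_t(e,p)) \geq 17K$, or $H=E$ if there is none. Let $\vartheta$ be the least value of an entity in $H$. Define vectors $u_t(e,p)$ with two coordinates per player. If $e \in H$, the first coordinate of $p$ is $1$. If $e \notin H$ and $\vartheta>0$, the second coordinate of $p$ is $v_t(e,p)/\vartheta$. All other entries are $0$, and $u_t(e,\bot)=0$. Thus $\|u_t(e,p)\|_1 \leq 1$. We will ensure that for every $t$,
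\begin{equation}
\Bigl\|\sum_{(e,p) \in A_t} u_t(e,p)-\sum_{e,p} x_t(e,p)u_t(e,p)\Bigr\|_\infty \leq 17K.
\label{eq:disc}
\end{equation}
By~\eqref{eq:disc}, player $p$ lacks fewer than $(17K+1)+17K$ entities of $H$, hence at most $k$. Add them to her bundle. If $H=E$, she now has everything. Otherwise, her value from $H$ exceeds her fractional value from $H$ by at least $17K\vartheta$. By~\eqref{eq:disc}, her value outside $H$ falls short of the fractional one by at most $17K\vartheta$. So $A_{a:b}$ is a $k$-rounding.

Let $\ell$ be the least integer with $2^\ell \geq mS$. For each $e$, lay out $\mu_e$ as subintervals of $[0,1)$, and list the trajectories at the points of a uniformly shifted grid of spacing $2^{-\ell}$. The list has $2^\ell$ members. The multiplicity of $\pi$ has mean $2^\ell\mu_e(\pi)$ and differs from it by less than $1$. Let $W_t$ be the sum over $e$ of the average of $u_t(e,\pi_t)$ over the current list of $e$. Initially, each coordinate of $W_t$ is within $mS2^{-\ell} \leq 1$ of the fractional sum in~\eqref{eq:disc}.

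For $j=\ell,\ell-1,\ldots,1$, halve all lists together as follows. Split each list, which has $2^j$ members, into pairs. For a pair $q=(\pi,\pi')$ of entity $e$, put
\[
h_{q,t}=\tfrac12\bigl(u_t(e,\pi_t)-u_t(e,\pi'_t)\bigr).
\]
Call StableSigns$(h,jK)$ on all pairs. Replace $q$ by the trajectory that equals $\pi_t$ when $\sigma_{q,t}=1$ and $\pi'_t$ when $\sigma_{q,t}=-1$. In the end each entity has one trajectory, and these define $A_{a:b}$. Splicing respects the restriction lists.

The halving with index $j$ changes $W_t$ by $2^{1-j}\sum_q \sigma_{q,t}h_{q,t}$. By Lemma~\ref{lem:signs}(i), the final error is at most $1+\sum_{j \geq 1} 2^{1-j}\cdot 4jK=1+16K$. This proves~\eqref{eq:disc}.

Fix $e$, $p$ and $t$, and let $Z$ be the fraction of the list of $e$ with $\pi_t=\pi_{t+1}=p$. By~\eqref{eq:traj}, its initial mean is $\min\{x_t(e,p),x_{t+1}(e,p)\}$. By Lemma~\ref{lem:signs}(ii), each member of a pair supplies both steps $t$ and $t+1$ of the splice with probability at least $\frac12(1-C_0/(jK)^2)$. These two events are disjoint, and the list is halved. So the new $Z$ has conditional mean at least $1-C_0/(jK)^2$ times the old one. If $K^2 \geq 2C_0$, the product of these factors is at least $1-2C_0/K^2$; otherwise this bound is negative and holds trivially. The lemma follows since $K \geq k/68$.
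\end{proof}

For one refinement, we use the following result~\cite{AS26b}, first proved with another constant in~\cite{GFL26b}. Given vectors of Euclidean norm at most $1$, a deterministic algorithm finds, in polynomially many arithmetic operations, a signed sum of maximum norm less than $38$.

\begin{lemma}
\label{lem:komlos}
In the unit-cost real arithmetic model, Lemma~\ref{lem:lossless} holds with $O(\sqrt d)$ in place of $2d$.
\end{lemma}
\begin{proof}
Follow the proof of Lemma~\ref{lem:round} with $K=\lceil 10\sqrt d\rceil$. In forming each list, round up the multiplicities of the trajectories with the largest rewards and round down the others. The average reward of the list is then at least that of $\mu_e$. In each halving, the concatenation of $h_{q,a},\ldots,h_{q,b}$ has Euclidean norm at most $\sqrt d$. So we can find signs that do not depend on $t$ and have error at most $38\sqrt d \leq 4K$. These signs and their negatives select complementary halves of the lists. For one of the two choices, the sum of the average rewards does not decrease.
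\end{proof}

\subsection{Online algorithm}

Algorithm~\ref{alg:online} shows our online algorithm, MSRound. It uses one of two linear programs for a period $[s,t]$. When targets are given, it maximizes $\lambda(x_{s:t})$ over the fractional allocations that meet them. Otherwise, it maximizes $\nu(x_{s:t})+\lambda(x_{s:t})$. In both cases, each minimum in the objective is replaced by a variable bounded above by its arguments.

\begin{algorithm}[t]
\caption{MSRound$(k)$}
\label{alg:online}
\begin{algorithmic}[1]
\STATE draw $i$ uniformly from $\{0,\ldots,w\}$
\FOR{$s=1$ to $\tau$}
\IF{$s=1$ or $s-1 \equiv i \pmod{w+1}$}
\STATE $t \leftarrow$ the first time at or after $s$ with $t \equiv i \pmod{w+1}$
\STATE $x_{s:t} \leftarrow$ an optimal solution of the linear program for the period $[s,t]$
\STATE $A_{s:t} \leftarrow$ a $k$-rounding of $x_{s:t}$, by Lemma~\ref{lem:lossless} if $k \geq 2w+2$ and by Lemma~\ref{lem:round} otherwise
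\ENDIF
\STATE output $A_s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

MSRound spends time polynomial in the size of $I_{s:s+w}$ at a period start $s$, and $O(m)$ time at other steps. Two consecutive steps lie in different periods with probability $1/(w+1)$. So every fixed fractional sequence $o_{1:\tau}$ satisfies
\begin{equation}
\Ex \sum_{\text{periods } [s,t]} \lambda(o_{s:t}) = \frac{w}{w+1}\,\lambda(o_{1:\tau}).
\label{eq:shift}
\end{equation}

\begin{theorem}
\label{thm:target}
Let $w \geq 1$ and $k \geq 2$, and let the targets be fractionally feasible. Then \emph{MSRound}$(k)$ always gives every player her target up to $k$ entities at every step. For every fractional or integral sequence $o_{1:\tau}$ that meets the targets,
\[
\Ex\,\lambda(A_{1:\tau}) \geq \Bigl(1-\frac{C}{k^2}\Bigr)\frac{w}{w+1}\,\lambda(o_{1:\tau}).
\]
If $k \geq 2w+2$, the factor $1-C/k^2$ can be omitted.
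\end{theorem}
\begin{proof}
In each period, $A_{s:t}$ is a $k$-rounding of a sequence that meets the targets. Since $o_{s:t}$ is feasible for the linear program, $\lambda(x_{s:t}) \geq \lambda(o_{s:t})$. Condition on the offset, apply Lemma~\ref{lem:round} or Lemma~\ref{lem:lossless} to each period, and use~\eqref{eq:shift}.
\end{proof}

For example, 1-lookahead suffices to meet all targets up to four entities with half of the optimal stability. In the arithmetic model, Lemma~\ref{lem:komlos} gives the ratio $\frac{w}{w+1}$ already for some $k=O(\sqrt w)$.

\begin{theorem}
\label{thm:small}
On $\delta$-small inputs, \emph{MSRound}$(\lceil 2\delta^{-1/3}\rceil)$ has competitive ratio $\frac{w}{w+1}-O(\delta^{2/3})$ for the objective $\nu+\lambda$. Also, \emph{MSRound}$(2w+2)$ has ratio at least $\frac{w}{w+1}-(2w+2)\delta$.
\end{theorem}
\begin{proof}
Apply~\eqref{eq:shift} to an optimal solution. The optima of the linear programs then have expected sum at least $\frac{w}{w+1}\opt$. Rounding loses an expected fraction of at most $\min\{1,C/k^2\}$ of the stability, and none if $k=2w+2$. It lowers $\nu$ by at most $k\sum_t M_t \leq k\delta\cdot\opt$. The ratio is therefore at least $\frac{w}{w+1}-C/k^2-k\delta$, without the middle term if $k=2w+2$.
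\end{proof}

The algorithm of~\cite{C21} is deterministic. A ratio near $1$ is possible in that setting too, if the periods end where little stability is at stake.

\begin{theorem}
\label{thm:det}
On $\delta$-small inputs with $\delta$ known, a deterministic polynomial-time $w$-lookahead algorithm has competitive ratio $1-O(1/w+\delta^{1/2})$. In the unit-cost real arithmetic model, the ratio improves to $1-O(1/w+\delta^{2/3})$.
\end{theorem}
\begin{proof}
Let $\Lambda_t=\Delta\cdot|\{e : L_t(e) \cap L_{t+1}(e) \neq \emptyset\}|$. One solution collects $\Lambda_t$ for all odd $t$ and another for all even $t$, so $\sum_t \Lambda_t \leq 2\,\opt$.

We use a lookahead $w' \leq w$. A period that starts at $s$ ends at the $t$ that minimizes $\Lambda_t$ in the range $[s+\lfloor w'/2\rfloor,\,s+w'-1]$. This range has at least $w'/2$ members. The next range starts no earlier than $s+2\lfloor w'/2\rfloor+1 \geq s+w'$, so the ranges are disjoint. Hence an optimal solution earns at most $(4/w')\opt$ between periods.

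Solve the linear program for each period and round it by Lemma~\ref{lem:lossless}. The ratio is at least $1-4/w'-2w'\delta$, and we take $w'=\min\{w,\lceil\delta^{-1/2}\rceil\}$. With Lemma~\ref{lem:komlos}, the ratio is $1-4/w'-O(\delta\sqrt{w'})$, and we take $w'=\min\{w,\lceil\delta^{-2/3}\rceil\}$.
\end{proof}

\section{Lower bounds}

\subsection{Lookahead and small entities}

The factor $\frac{w}{w+1}$ cannot be improved, whatever the running time. Take one entity, zero values and zero targets. Let its list be $P$ for $w+1$ steps, and one uniformly random player at step $w+2$. The optimum is $(w+1)\Delta$. An algorithm collects all $w+1$ rewards only if it guesses that player at step $1$, so it expects at most $(w+1/n)\Delta$.

For the other losses, we amplify a constant gap by testing many linear combinations, as Charikar, Newman and Nikolov~\cite{CNN11} did for discrepancy. The new difficulty is that a solution may move entities between tests, knowing all tests in advance. The next lemma bounds what it can gain. For a sequence of vectors $z=(z_1,\ldots,z_\tau)$, let $\ch(z)$ be the number of pairs $(t,j)$ with $z_{t,j} \neq z_{t+1,j}$.

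\begin{lemma}
\label{lem:tests}
Let $B$, $d$ and $r$ be positive integers, and let $\tau=r^2$. There are $g_1,\ldots,g_\tau \in \{0,1\}^d$ such that all $z_1,\ldots,z_\tau \in \{-B,\ldots,B\}^d$ satisfy
\[
\sum_t |\langle g_t,z_t\rangle|+4Br\cdot\ch(z) \geq \frac14\sum_t \|z_t\|_2-6Bdr.
\]
\end{lemma}
\begin{proof}
Draw the $g_t$ independently and uniformly, and let $f(z_t)=\Ex|\langle g_t,z_t\rangle|$. The inner product is a constant plus half a sum with uniform random signs. By symmetry and Khintchine's inequality, $f(z_t) \geq \|z_t\|_2/4$. So it suffices to show that $Q \leq 6Bdr$, where
\[
Q=\Ex\max_z\Bigl[\sum_t\bigl(f(z_t)-|\langle g_t,z_t\rangle|\bigr)-4Br\cdot\ch(z)\Bigr].
\]
Let $\xi_1,\ldots,\xi_\tau$ be independent uniform signs. Symmetrization and contraction~\cite{LT91} give
\begin{align*}
Q &\leq 2\,\Ex\max_z\Bigl[\sum_t \xi_t|\langle g_t,z_t\rangle|-2Br\cdot\ch(z)\Bigr] \\
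&\leq 2\,\Ex\max_z\Bigl[\sum_t \xi_t\langle g_t,z_t\rangle-2Br\cdot\ch(z)\Bigr].
\end{align*}
The penalty affects neither step. For the first, write $f(z_t)$ using an independent copy of $g_t$, move that expectation outside the maximum, exchange the copies according to $\xi_t$, and split the penalty in halves. For the second, remove one absolute value at a time. For any functions $\psi$ and $y$ of $z$,
\begin{align*}
\max(\psi+|y|)+\max(\psi-|y|) &\leq \max_{z,z'}\bigl(\psi(z)+\psi(z')+|y(z)-y(z')|\bigr) \\
&= \max(\psi+y)+\max(\psi-y).
\end{align*}

The last bound on $Q$ separates over the $d$ coordinates. Fix a coordinate $j$, and consider the symmetric walk with steps $\xi_t g_{t,j} \in \{-1,0,1\}$. Mark time $0$, and then mark each time at which the walk is at distance $r$ from its position at the previous mark. Let $V$ be the number of marks in $[1,\tau]$. The squared distance from the last mark, plus $r^2$ times the number of marks, grows by at most $1$ per step in expectation. Hence $\Ex V \leq \tau/r^2=1$.

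Over an interval that contains $i$ marks, the displacement of the walk is at most $(i+2)r$. If $z_{\cdot,j}$ changes $\kappa$ times, it is constant on $\kappa+1$ intervals, so
\[
\sum_t \xi_t g_{t,j}z_{t,j}-2Br\kappa \leq Br\bigl(V+2(\kappa+1)\bigr)-2Br\kappa = Br(V+2).
\]
The right side has mean at most $3Br$. Therefore $Q \leq 6Bdr$.
\end{proof}

\begin{theorem}
\label{thm:hard}
There is an absolute constant $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, even offline, does either of the following.
\begin{enumerate}[{\em (i)}]
\item For a fixed $k \geq 1$, always meet the targets up to $k$ entities, with expected stability at least $1-c/k^2$ times that of the best integral sequence meeting them. This holds even if the lists never change and the values lie in $\{0,1,2\}$.
\item For a fixed rational $\delta \in (0,1]$, achieve the ratio $1-c\,\delta^{2/3}$ for $\nu+\lambda$ on $\delta$-small inputs.
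\end{enumerate}
\end{theorem}
\begin{proof}
Petrank~\cite{P94} showed that the following problem is NP-hard for some constants $B_0$ and $\varphi_0>0$. We are given a 3-dimensional matching instance with three sides of size $q$, each element lying in at least one and at most $B_0$ triples. We must distinguish whether it has a perfect matching (a yes-instance) or no matching larger than $(1-\varphi_0)q$ (a no-instance).

We start with the static gadget of~\cite{LST90}. The $n$ triples are the players. Each element of the second or third side is an entity of size $1$. Each element of the first side that lies in $i$ triples gives $i-1$ entities of size $2$. The list of an entity consists of the triples that contain its element. The total size is $2n$, and a player can receive size at most $B=2B_0$.

A perfect matching yields an allocation that gives every player size exactly $2$. Conversely, suppose that all triples through an element of the first side receive size $2$. One of them has no entity of size $2$, so it holds its other two elements. The triples found in this way form a matching. So in a no-instance, every allocation gives size different from $2$ to at least $\varphi_0 q \geq \varphi n$ players, where $\varphi=\varphi_0/B_0$.

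Let $d$ be a constant to be chosen later. Put $r=\lceil 48B\sqrt d/\varphi\rceil$ and $\tau=r^2$, and find the vectors $g_t$ of Lemma~\ref{lem:tests} by exhaustive search. Keep the $n$ players and take $d$ copies of the entities, $m_0 \leq 2nd$ in all. At time $t$, an entity of copy $j$ is worth $g_{t,j}$ times its size to each player on its list. Let $F_t=2\sum_j g_{t,j}$. In a yes-instance, one fixed allocation gives every player $F_t$ at every time $t$.

Consider any $A_{1:\tau}$. We may assume that it assigns all entities, since assigning more decreases neither $\nu$ nor $\lambda$. Let $\mu$ be the number of times that an entity changes player. Let $z^p_{t,j}$ be the size that $p$ receives from copy $j$ at time $t$, minus $2$. Then $\val(A_t,p)=F_t+\langle g_t,z^p_t\rangle$ and $\sum_p z^p_t=0$. So the deficit $D_t=F_t-\min_p \val(A_t,p)$ is nonnegative, and
\[
\sum_p |\langle g_t,z_t^p\rangle| \leq 2nD_t, \qquad \sum_p \ch(z^p) \leq 2\mu.
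\]
In a no-instance, at least $\varphi nd$ of the integers $z^p_{t,j}$ are nonzero at each time, so $\sum_p \|z^p_t\|_2 \geq \varphi n\sqrt d$. Sum Lemma~\ref{lem:tests} over the players. Since $6Bdr \leq \varphi\tau\sqrt d/8$, we get
\[
2n\sum_t D_t+8Br\mu \geq \varphi n\tau\sqrt d/8.
\]
As $r=O(\sqrt d)$ and $m_0 \leq 2nd$, there is an absolute constant $c_1>0$ such that in a no-instance,
\begin{equation}
\sum_t D_t \geq c_1\tau\sqrt d \qquad\text{or}\qquad \mu \geq c_1 m_0\tau/d.
\label{eq:dichotomy}
\end{equation}

For (i), set all targets at time $t$ to $F_t$, and let $\Delta=1$ and $d=\lceil(3k/c_1)^2\rceil$. In a yes-instance, the targets can be met with the largest possible stability $Y=m_0(\tau-1)$. A sequence that meets them up to $k$ entities has $D_t \leq 2k<c_1\sqrt d$. In a no-instance, \eqref{eq:dichotomy} then bounds its stability by $(1-c_1/d)Y$.

For (ii), let $d=\lceil\delta^{-2/3}\rceil$ and $\Delta=1/(\delta m_0)$. For every player and step, add $\lceil 2/\delta\rceil$ entities of value $1$ that are available only to that player and only at that step. They earn no stability reward, and we may assume that they are assigned. The input is now $\delta$-small. The objective equals $Y-\sum_t D_t-\Delta\mu$, where
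\[
Y=\sum_t\bigl(F_t+\lceil 2/\delta\rceil\bigr)+(\tau-1)/\delta \leq 8\tau/\delta.
\]
A yes-instance has $\opt=Y$. In a no-instance, \eqref{eq:dichotomy} shows that every solution falls short of $Y$ by at least $c_1\tau\delta^{-1/3}/2 \geq c_1\delta^{2/3}Y/16$.

In both cases, choose $c$ so that the permitted expected loss is at most half the gap. By Markov's inequality, on a yes-instance the algorithm returns with probability at least $1/2$ a solution better than any that a no-instance admits. This can be checked in polynomial time, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

Combine this with Theorems~\ref{thm:target} and~\ref{thm:small} and the bound $\frac{w}{w+1}$. Unless $\mathrm{NP}=\mathrm{RP}$, the best randomized polynomial-time ratios are $1-\Theta(1/w+1/k^2)$ for $k \geq 2$ and $1-\Theta(1/w+\delta^{2/3})$. Moreover, reaching the ratio $\frac{w}{w+1}$ requires $k=\Omega(\sqrt w)$.

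\subsection{Large entities}

We return to the setting of~\cite{BEM18,C21}, which assumes only a static $\rho$-approximation. Randomized Almost-ETH states that, for every $\eps>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $2^{O(N^{1-\eps})}$. It rules out a constant $\rho$ on all instances~\cite{APV26}, so we consider classes of instances on which such a $\rho$ is available.

In a layered directed graph with a single root in the first layer, an \emph{$\ell$-tree} is an arborescence from the root in which every vertex outside the last layer has at least $\ell$ children. Azar, Panigrahi and Vardi~\cite[Section~1.2]{APV26} show that, under randomized Almost-ETH, finding an $\ell$-tree with the largest $\ell$ has no randomized polynomial-time constant-factor approximation.

\begin{theorem}
\label{thm:large}
Fix $w \geq 1$ and a rational $\rho \in (0,1]$, and let $\gamma=\frac{\rho w}{w+\rho(w+1)}$.
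\begin{enumerate}[{\em (i)}]
\item If all $I_t$ belong to a class with a polynomial-time static $\rho$-approximation, a randomized polynomial-time $w$-lookahead algorithm is $\gamma$-competitive for $\nu+\lambda$.
\item Under randomized Almost-ETH, there is such a class on which, for every $\eps>0$, no randomized polynomial-time algorithm achieves $\gamma+\eps$ with $w$-lookahead, or $\frac{\rho}{\rho+1}+\eps$ offline.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), output the static approximations throughout with probability $\gamma/\rho$. Otherwise, use the periods of MSRound and give each entity a trajectory of maximum reward in each period. Since $(1-\gamma/\rho)\frac{w}{w+1}=\gamma$, the claim follows from~\eqref{eq:shift}.

For (ii), take the class of instances with optimum at most $1$ in which the players can be matched to distinct entities worth at least $\rho$ to them. Bipartite matching is a $\rho$-approximation on this class.

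Given a layered graph and a number $\ell$, we build an input with a constant number $\tau$ of steps. Step $t$ has its own copy of the usual allocation instance for $\ell$-trees (see~\cite{APV26}). Each vertex outside the last layer is a player. Each vertex other than the root is an entity, available only at step $t$. It is worth $1$ to its own player, if there is one, and $1/\ell$ to each in-neighbor. We add \emph{parking players} indexed by $\{1,\ldots,q\}^\tau$ for a constant $q$. At step $t$, each player outside copy $t$ has a private entity worth $1$, available only then.

Finally, add one entity $e^*$ and draw a uniformly random parking player $\omega$. The list $L_t(e^*)$ consists of the root of copy $t$, to whom $e^*$ is worth $\rho$, and the parking players that agree with $\omega$ in the first $t$ coordinates, to whom it is worth $0$. Let $\Delta=\rho(w+1)/w$, so that $\gamma=\rho/(1+\Delta)$. Every $I_t$ lies in our class. Only $e^*$ can earn stability rewards, and only at a parking player.

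Suppose that an $\ell$-tree exists. Give each of its players the entities of her children, give every other player her own entity, and keep $e^*$ at $\omega$. This attains the largest possible objective $Y=\tau+(\tau-1)\Delta$.

Fix $\alpha>0$. Call step $t$ \emph{revealing} if the least value of a player exceeds $\alpha+\rho$ when $e^*$ is at the root, or exceeds $\alpha$ when it is not. At such a step, the root holds the entities of more than $\alpha\ell$ out-neighbors. So does every player of copy $t$ whose own entity was taken. Following these entities from the root gives an $\lceil\alpha\ell\rceil$-tree.

To keep $e^*$ in place from step $s$ to step $s+w+1$, an algorithm must guess coordinate $s+w+1$ of $\omega$ at step $s$. This happens for some $s$ with probability at most $\tau/q$. A stay of $i \leq w+1$ steps at a parking player earns $(i-1)\Delta \leq i\rho$. So without a correct guess or a revealing step, the objective is at most $(\rho+\alpha)\tau$. A $(\gamma+\eps)$-competitive algorithm therefore produces a revealing step with probability at least
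\[
\gamma+\eps-\frac{(\rho+\alpha)\tau}{Y}-\frac{\tau}{q}.
\]
This exceeds $\eps/2$ if $\alpha$ is small, $\tau$ is large, and $q$ is large in terms of $\tau$. Repeating the run for every $\ell$ gives a constant-factor approximation for $\ell$-trees, a contradiction.

For the offline bound, set $\Delta=\rho$. A stay of any length $i$ then earns less than $i\rho$, and the same argument applies.
\end{proof}

\section{Conclusion}

We showed that an online algorithm can meet fractionally feasible targets up to $k$ entities at every step while losing a fraction $O(1/w+1/k^2)$ of the optimal stability. On $\delta$-small inputs, it loses a fraction $O(1/w+\delta^{2/3})$ of the combined objective. Both rates are optimal in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The constant $C$ in Lemma~\ref{lem:round} is very large, so Lemma~\ref{lem:lossless} is the useful tool for small $k$. We do not know the exact ratio for any given small $k$ when $w$ is large, or the exact deterministic ratio for a given $w$. The proof of Theorem~\ref{thm:hard}(ii) uses changing restriction lists, and a better exponent may be possible when the lists are fixed.

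\end{document}
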